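# Online Competitive Influence Games: Learning (1−1/e)-Approximate Nash Equilibria in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online competitive influence maximization has been studied for one learner who responds to the observed seeds of a competitor. We study the case where all competitors learn simultaneously and each observes only its own reward. The underlying game is general-sum, has exponentially many actions, and has NP-hard best responses. We prove that it becomes a monotone game when every player draws its seeds independently from one lottery over the nodes, provided that every player has at least two seeds. Consequently, for any network and any number of players, independent exponential-weights learners find a $(1-1/e)$-approximate mixed Nash equilibrium in polynomially many rounds. Their average lotteries approach equilibrium at rate $T^{-1/2}$, and a regularized variant approaches it in the last iterate. Simulating the learners gives a polynomial-time algorithm for the offline game. Improving the factor $1-1/e$ is NP-hard, and computing exact equilibria is PPAD-hard for every fixed budget. The positive results extend to competition for market share under any random-utility choice model.

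## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a social network (Kempe et al., 2003). When several firms seed the same network, it becomes a game. Bharathi et al. (2007) formulated this game for independent cascades. They showed that a best response can be approximated within $1-1/e$, and that every Nash equilibrium achieves at least half of the optimal total spread. These results do not say how the firms could find an equilibrium.

Zuo et al. (2022) introduced Online Competitive Influence Maximization (OCIM), in which the edge probabilities are unknown. A follower sees the competitor's seeds, chooses its own, and learns from edge-level feedback. They left open the distributed problem, in which the competitors all learn and adjust their seeds. The main question there is whether learning leads to a stable outcome.

General theory does not answer it. No-regret learning guarantees only coarse correlated equilibria, and finding a Nash equilibrium is PPAD-hard even for two players with explicit payoff matrices (Chen et al., 2009). Here each player also has exponentially many actions and cannot compute a best response. The strongest guarantee one can hope to compute is a profile of *independent* strategies in which all players simultaneously obtain $1-1/e$ of their best-response values. We show that such a profile can be both computed and learned.

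**Table 1: Summary of the results.** There are $n$ nodes and $N$ players, $k$ is the largest budget, and $\varepsilon$ is the additive error in market share.

| Task | Budgets | Factor | Result |
|---|---|---|---|
| Learn from own reward, average lottery | all $\ge2$ | $1-1/e$ | $\tilde O(N^2kn/\varepsilon^2)$ rounds |
| Learn from own reward, current lottery | all $\ge2$ | $1-1/e$ | $\tilde O(Nk^2n/\varepsilon^4)$ rounds |
| Compute | all $\ge2$ | $1-1/e$ | polynomial time |
| Compute | all $\ge2$ | any larger constant | NP-hard |
| Compute, dominance ties | any fixed $k\ge1$ | $1$ | PPAD-hard |
| Compute, proportional ties | all $=1$ | $1$ | polynomial time |

**Our Contributions.** To our knowledge, this is the first polynomial-time method, centralized or distributed, that finds a $(1-1/e)$-approximate Nash equilibrium of the competitive independent cascade game. It rests on a structural theorem (Theorem 3.3). Let player $i$ draw its $k_i$ seeds independently from one distribution. If every $k_i\ge2$, the game over these distributions is monotone in the sense of Rosen (1965). With one seed per player, the same model encodes arbitrary bimatrix games.

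The resulting learners need no knowledge of the edges, the edge probabilities, or their opponents' actions. Their play also achieves half of the optimal total spread, the guarantee known for exact equilibria. When all budgets are at least three, each node's adoption probabilities are the same in all equilibria of the lottery game, and play approaches these probabilities. We explain the ideas in the main text and give complete proofs in the Appendix.

**Related Work.** Much of the work on seeding games concerns the efficiency of equilibria (Bharathi et al., 2007; Goyal et al., 2019) or the existence of pure equilibria. Existence is NP-hard to decide in related deterministic models (Dürr and Thang, 2007; Etesami and Başar, 2016). Li et al. (2015) and Ansari et al. (2019) compute equilibria over restricted menus of seeding heuristics or of nodes.

The closest equilibrium results use divisible budgets. Christia et al. (2021) and Etesami (2021) treat advertising under linear opinion dynamics through the socially concave games of Even-Dar et al. (2009). Anantharam and Baccelli (2020) characterize equilibria of Voronoi games in which players choose Poisson intensities. We have indivisible seeds and hard budgets. The conditions of social concavity fail in our setting, because the payoffs contain products $a^kb^k$ of different players' variables, which are not convex. Our proof is related to the Hessian argument by which Gemp and Mahadevan (2017) derive monotonicity from social concavity.

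For one player, the concavity of coverage under independent draws is known (Dughmi, 2011). Pasteris et al. (2024) use it in their bandit algorithm MSE3, which has $\sqrt T$ approximation regret. Our learner is MSE3 with two standard modifications: implicit exploration (Neu, 2015) and entropy regularization, as used in zero-sum games by Cai et al. (2023) and Fiegel et al. (2025). Averaging and bandit learning in monotone problems are also established tools (Nemirovski, 2004; Bravo et al., 2018). What is new here is that the interaction between the players is monotone, which makes these tools applicable.

## 2 Formulation

We first describe the diffusion model and then the repeated game.

### 2.1 Competitive Independent Cascade Model

Let $G=(V,E)$ be a directed graph with $n\ge3$ nodes and edge probabilities $p(u,v)$. There are $N$ players. Player $i$ has a budget $1\le k_i\le n$ and chooses $S_i\subseteq V$ with $|S_i|\le k_i$. Write $k=\max_i k_i$.

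Seeds become active at step 0. A node activated at step $s-1$ makes one attempt at step $s$ to pass its item to each inactive out-neighbor. The attempt on $(u,v)$ succeeds independently with probability $p(u,v)$, whatever the item. Active nodes never change items. As in Zuo et al. (2022), we consider two tie-breaking rules.

- **Dominance.** The player with the smallest index wins every tie.
- **Proportional.** A node copies a uniformly random in-neighbor among those that succeed simultaneously. A node seeded by several players chooses one of them uniformly.

Our results hold for both rules unless stated otherwise. For $S=(S_1,\dots,S_N)$, let $f_i(S)\in[0,1]$ be the expected *fraction* of nodes that adopt item $i$.

A profile $\rho$ of independent mixed strategies is an **$(\alpha,\varepsilon)$-Nash equilibrium** if every player $i$ satisfies
$$f_i(\rho)\ \ge\ \alpha\max_{|S_i|\le k_i}f_i(S_i,\rho_{-i})-\varepsilon .$$
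We allow the factor to depend on the player. Ours is
$$\alpha_i=1-(1-1/k_i)^{k_i}>1-1/e .$$

### 2.2 Online Competitive Influence Game

In each round $t$ of the Competitive Influence Game (CIG), the players choose seed sets $S_i^{(t)}$ simultaneously and a fresh cascade runs. Player $i$ observes only the fraction $r_i^{(t)}$ of nodes that adopted its item. Its regret is
$$\mathrm{Reg}_i(T)=\mathbb E\max_{|S_i|\le k_i}\sum_{t=1}^T\Big(\alpha_i f_i(S_i,S_{-i}^{(t)})-f_i(S^{(t)})\Big).$$
The benchmark is a fixed seed set because, unlike the follower in OCIM, the player does not see its opponents' seeds.

A **lottery** for player $i$ is a distribution $x_i$ on $V$. To play it, the player draws $k_i$ nodes independently from $x_i$ and seeds the distinct nodes drawn. The budget is therefore always respected.

For a lottery profile $x$, let $\pi_i^v(x)$ be the probability that $v$ adopts item $i$, and let $\pi_0^v(x)$ be the probability that $v$ stays inactive. The payoff is $U_i(x)=\frac1n\sum_v\pi_i^v(x)$. Define
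$$g_i(x)_u=k_i\,\mathbb E\big[f_i(S)\text{ with the first draw of player $i$ set to }u\big]\in[0,k_i].$$
If the entries of $h_i$ sum to zero, then $\langle g_i(x),h_i\rangle$ is the derivative of $U_i$ as $x_i$ moves in direction $h_i$. Inner products of profiles are summed over the players. Finally, let
$$\mathrm{Gap}(x)=\max_i\max_{y_i}\big(U_i(y_i,x_{-i})-U_i(x)\big),$$
where $y_i$ ranges over lotteries. We call $x$ a **lottery equilibrium** if $\mathrm{Gap}(x)=0$.

## 3 Properties of the Game

We first show that each node chooses among the seeds according to a random ranking. We then use this to prove monotonicity, on which our algorithms depend.

### 3.1 Ranking Representation

Call $(i,u)$ an *offer* owned by player $i$. It is *made* if $u\in S_i$. An additional offer $\bot$, owned by $0$, is always made and stands for staying inactive.

**Lemma 3.1.** *The cascade can be generated from a random state $\omega$, independent of the seeds, that assigns to each node $v$ a strict order $\prec_v$ on the offers. For all seed sets, $v$ adopts the item of the owner of the first offer made in this order.*

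The next lemma contains the known single-player facts. It shows that restricting the players to lotteries costs only the factors $\alpha_i$.

**Lemma 3.2.** *Fix any distribution of the opponents' seed sets. The payoff of player $i$ is concave in its lottery. For every nonempty $S_i$ with $|S_i|\le k_i$, the uniform lottery on $S_i$ earns at least $\alpha_i$ times the payoff of $S_i$. Hence every lottery profile $x$ is an $(\alpha_i,\mathrm{Gap}(x))$-Nash equilibrium of the original game.*

The payoffs are continuous and concave in each player's own lottery, so a lottery equilibrium exists (Rosen, 1965).

### 3.2 Monotonicity of the Lottery Game

Concavity alone does not make equilibria easy to find, since the mixed extension of every finite game has it. We need to control how the players affect each other. For lottery profiles $x,y$, put
$$M(x,y)=\langle g(x)-g(y),\,y-x\rangle,\qquad \|\pi(x)-\pi(y)\|=\frac1n\sum_{v}\sum_{l=0}^N|\pi_l^v(x)-\pi_l^v(y)|.$$
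The game is **monotone** if $M(x,y)\ge0$ for all $x,y$. This is unrelated to monotonicity in the edge probabilities, which fails under competition (Zuo et al., 2022).

**Theorem 3.3.** *If every $k_i\ge2$, the lottery game is monotone. If every $k_i\ge3$, then*
$$\|\pi(x)-\pi(y)\|^2\le24N\,M(x,y),$$
*and all lottery equilibria have the same adoption probabilities $\pi^*$.*

This is our main technical result. The difficulty lies in the mixed derivative of player $i$'s payoff with respect to the lotteries of $i$ and $j$. It depends on how their offers interleave and has no definite sign.

Each node has exactly one outcome, so the two such terms for a pair $\{i,j\}$ can be exchanged for derivatives of the probabilities of the *other* outcomes $l$, including inactivity. Given the offers of $l$, such a probability is a product $\prod_j a_j^{k_j}$. The derivatives then combine into the quadratic form
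$$\frac12\Big(\sum_j w_j\Big)^2+\sum_j\Big(\frac12-\frac1{k_j}\Big)w_j^2 ,$$
which is nonnegative when every $k_j\ge2$. Thus the competition between two of a player's own draws is enough to offset its interaction with any number of opponents.

## 4 Average-Iterate Approach

We first show that any dynamics with small linearized regret find an equilibrium. Let $W=\sum_{i=1}^NU_i$ be the total spread. Let $\mathrm{OPT}$ be the maximum of $\sum_if_i(S)$ over feasible seed sets.

**Theorem 4.1.** *Suppose every $k_i\ge2$. Let $x^{(1)},\dots,x^{(T)}$ be any lottery profiles, let $\bar x$ be their average, and let*
$$\delta=\frac1T\sum_{i=1}^N\max_{y_i}\sum_{t=1}^T\langle g_i(x^{(t)}),\,y_i-x_i^{(t)}\rangle .$$
*Then:*

*(a) $\mathrm{Gap}(\bar x)\le6\delta\ln k$.*

*(b) $\frac1T\sum_tW(x^{(t)})\ge\frac12(\mathrm{OPT}-\delta)$.*

*(c) If every $k_i\ge3$, then $\frac1T\sum_t\|\pi(x^{(t)})-\pi^*\|^2\le24N\delta$.*

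In part (a), each player computes $\bar x_i$ from its own history and plays it independently, so no correlation device is involved. Part (b) adapts the welfare arguments of Vetta (2002) and Blum et al. (2008). Applying them to gradients avoids a further loss from the factors $\alpha_i$.

The following exponential-weights algorithm makes $\delta$ small using rewards alone. We omit the player index from the lottery.

> **Algorithm 1: CIG-EW for player $i$**
>
> 1. **Input:** $V$, $k_i$, and parameters $\eta>0$, $\gamma\ge0$, $\beta\in[0,1/2]$.
> 2. Let $x^{(1)}$ be uniform on $V$.
> 3. **For** $t=1,2,\dots$:
>    - Draw $k_i$ nodes independently from $x^{(t)}$. Let $c_u$ be the number of times $u$ is drawn.
>    - Seed $\{u:c_u>0\}$ and observe the reward $r$.
>    - Set $\hat\ell_u^{(t)}=(1-r)c_u/(x_u^{(t)}+\gamma)$ for each $u$.
>    - Set $x_u^{(t+1)}\propto(x_u^{(t)})^{1-\beta}\exp(-\eta\hat\ell_u^{(t)})$.

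**Theorem 4.2.** *Let $T\ge\ln n$. Suppose player $i$ runs CIG-EW with $\beta=0$ and $\eta=\gamma=\sqrt{\ln n/(k_inT)}$. Against arbitrary adaptive opponents,*
$$\mathrm{Reg}_i(T)\le5\sqrt{k_inT\ln n}.$$
*If all players do this and every $k_i\ge2$, then $\mathbb E\delta\le5\sum_i\sqrt{k_in\ln n/T}$. In particular,*
$$\mathbb E\,\mathrm{Gap}(\bar x)\le30N\ln k\,\sqrt{\frac{kn\ln n}{T}}.$$

The individual regret bound is essentially that of Pasteris et al. (2024). We use implicit exploration to place the maximum inside the expectation. This is needed because the best deviation from $\bar x$ depends on the whole history.

## 5 Last-Iterate Approach

Theorem 4.2 identifies an equilibrium at the end of the learning period. With $\beta>0$, the lotteries actually played are themselves near equilibrium. The players now need common values of $N$, $k$ and $\varepsilon$; upper bounds on $N$ and $k$ suffice.

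**Theorem 5.1.** *Suppose every $k_i\ge2$, and let $\varepsilon\in(0,1)$. Put $\tau=\varepsilon/(2\ln n)$. Let all players run CIG-EW with*
$$\gamma=0,\qquad\eta=\frac{\tau\varepsilon^2}{96nNk^2},\qquad\beta=\eta\tau .$$
*Then $\mathbb E\,\mathrm{Gap}(x^{(t)})\le\varepsilon$ in every round*
$$t\ \ge\ 1+\frac{384\,nNk^2\ln^2n}{\varepsilon^4}\,\ln\frac{16kN\ln n}{\varepsilon^2}.$$

The proof tracks the relative entropy from a regularized equilibrium to the current lotteries. Regularization contracts this quantity. By Theorem 3.3, the interaction between the players cannot increase it to first order.

## 6 Computational Efficiency

When the edge probabilities are known, we can simulate the learners. Each round needs one cascade and $O(Nn)$ further arithmetic operations. No offline influence maximization oracle is used.

**Theorem 6.1.** *Suppose every $k_i\ge2$. An $(\alpha_i,\varepsilon)$-Nash equilibrium can be computed with probability at least $1-\xi$ in time polynomial in the input size, $1/\varepsilon$ and $1/\xi$. If also $\sum_ik_i\le n$, a $(1-1/e,0)$-Nash equilibrium can be computed with the same probability in time polynomial in the input size and $1/\xi$.*

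The next theorem gives the limits of this result. Mixed strategies in part (a) may have any efficiently samplable representation. In part (b) they are explicit.

**Theorem 6.2.** *Consider two players under dominance tie-breaking.*

*(a) Fix $c\in(0,1/20)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm computes a $(1-1/e+6c,\,c)$-Nash equilibrium with constant success probability, even when both budgets are at least two.*

*(b) Fix $k\ge1$ and give both players budget $k$. Computing a $(1,\varepsilon)$-Nash equilibrium for inverse-polynomial $\varepsilon$ is PPAD-hard.*

Part (a) is inherited from maximum coverage and makes $1-1/e$ the exact threshold. Part (b) shows that a multiplicative loss is needed even when each player has only polynomially many actions. Since $\alpha_i=1$ when $k_i=1$, it also shows that the hypothesis $k_i\ge2$ cannot be dropped from the first statement of Theorem 6.1, unless PPAD has randomized polynomial-time algorithms.

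## 7 Extension to Other Markets and to Single Seeds

**Random-utility markets.** The proofs of Lemma 3.2 and Theorems 3.3, 4.1, 4.2 and 5.1 use the cascade only through Lemma 3.1. They therefore hold in the following setting. Firm $i$ chooses at most $k_i$ options from its own catalogue, whose size is between $k_i$ and $n$. Each customer has an arbitrary random ranking of all options and of not buying, and takes the first available choice. Each firm earns its share of the customers, and averages over nodes become averages over customers.

This covers multi-facility Voronoi games on finite metric spaces with random tie-breaking. It also covers assortment competition with equal margins under any random-utility model. For cascades, it allows correlated live edges and continuous edge delays shared by the items.

**Single seeds.** For $k=1$, the hardness in Theorem 6.2(b) depends on the asymmetry of the dominance rule. With proportional ties, monotonicity survives on symmetric profiles.

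**Theorem 7.1.** *Under proportional tie-breaking with $k_1=\dots=k_N=1$, a symmetric $(1,\varepsilon)$-Nash equilibrium can be computed with probability at least $1-\xi$ in time polynomial in the input size, $1/\varepsilon$ and $1/\xi$.*

This algorithm is centralized, because the players share one lottery.

## 8 Conclusion and Future Work

We showed that competitive influence games are monotone over seed lotteries once every player has two seeds. Competitors who see only their own rewards can therefore learn an approximate Nash equilibrium in polynomial time. The factor $1-1/e$ is the best that a single firm could guarantee efficiently with no competitor and full knowledge of the network.

Several questions remain. We do not know whether $1-1/e$ is attainable in general when some players have one seed. We have not shown that our convergence rates are optimal. Our proofs also require the items to share their edge probabilities and the players to value each node equally.

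# Appendix

## A Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** We use the standard live-edge and permutation coupling, as in Zuo et al. (2022, Appendix A). Declare each edge live independently with its probability, and let $d$ be distance in the live graph. Each edge is tried at most once, so this generates the cascade. Node $v$ becomes active at step $d(\bigcup_iS_i,v)$.

In $\prec_v$, put the offers $(i,u)$ with $d(u,v)<\infty$ before $\bot$. Put the others after $\bot$ in a fixed order. It remains to order the first group. In each case below, we verify the claim by induction on $s=d(\bigcup_iS_i,v)$.

We use the following observation. For $s\ge1$, the live paths of length $s$ from a seed to $v$ are exactly the following: a live path of length $s-1$ from a seed to a node $w$ activated at step $s-1$, followed by a live edge $(w,v)$.

*Dominance.* Sort the offers lexicographically by $(d(u,v),i,u)$. The case $s=0$ is the tie rule at seeds. For $s\ge1$, node $v$ takes the smallest index held by the nodes $w$ above. By induction and the observation, this is the smallest index of a player with a seed at distance $s$ from $v$.

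*Proportional.* Independently order the in-edges of each node uniformly at random. Give every offer an independent uniform label $\theta_{i,u}\in[0,1]$. A contested seed chooses the smallest label, and any other node copies the tail of its first successful in-edge. This implements the proportional rule.

Encode a path to $v$ by the positions of its edges in these orders, read backward from $v$. The code determines the path. Let $\kappa_v(u)$ be the lexicographically smallest code of a shortest live path from $u$ to $v$. Sort the offers by
$$(d(u,v),\ \kappa_v(u),\ \theta_{i,u}).$$
For $s=0$, this is the rule at seeds. For $s\ge1$, the observation shows that minimizing this key selects the first successful in-edge $(w,v)$ and then minimizes the key at $w$. By induction, the selected offer belongs to the player whose item $w$ holds, and $v$ copies that item. ∎

**Proof of Lemma 3.2.** Sample $\omega$, the opponents' seeds, and a uniform node $v$. Let $R$ be the set of $u$ such that $(i,u)$ precedes $\bot$ and every offer made by an opponent in $\prec_v$. By Lemma 3.1, a seed set $S_i$ earns $\Pr(S_i\cap R\ne\emptyset)$. A lottery $x_i$ therefore earns
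$$\mathbb E\big[1-(1-x_i(R))^{k_i}\big], \tag{1}$$
which is concave in $x_i$.

If $x_i$ is uniform on $S_i$ and $S_i\cap R\neq\emptyset$, then $x_i(R)\ge1/k_i$, so the integrand is at least $\alpha_i$. Using this lottery as a deviation in the definition of $\mathrm{Gap}$ proves the last claim. ∎

## B Proof of Theorem 3.3

**Step 1: a product formula.** Fix a node $v$ and an outcome $l\in\{0,\dots,N\}$. Let $o$ be the first offer made by $l$ in $\prec_v$, so that $o=\bot$ if $l=0$. Put
$$\chi=\mathbf 1\{o\preceq_v\bot\},\qquad Y_j=\{u:o\prec_v(j,u)\}.$$
By Lemma 3.1, outcome $l$ occurs exactly when $\chi=1$ and every draw of every player $j\ne l$ lies in $Y_j$. Hence
$$\pi_l^v(x)=\mathbb E_l\Big[\chi\prod_{j\ne l}x_j(Y_j)^{k_j}\Big]. \tag{2}$$
Here $\mathbb E_l$ averages over $\omega$ and, if $l\ge1$, over the draws of player $l$. It does not depend on the other lotteries. Throughout this proof, $i$ and $j$ range over $\{1,\dots,N\}$, while $l$ also takes the value $0$.

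**Step 2: exchanging the derivatives.** Let $h=y-x$. For $s\in[0,1]^N$, define the polynomials
$$P_l(s)=\pi_l^v(x_1+s_1h_1,\dots,x_N+s_Nh_N).$$
Write $\partial_j=\partial/\partial s_j$ and
$$q_v(t)=-\sum_{i,j}\partial_i\partial_jP_i(t,\dots,t).$$
The average over $v$ of $\sum_i\partial_iP_i(t,\dots,t)$ equals $\langle g(x+th),h\rangle$. Therefore
$$M(x,y)=\frac1n\sum_v\int_0^1q_v(t)\,dt. \tag{3}$$

Since $\sum_lP_l=1$, we have
$$-\partial_i^2P_i=\sum_{l\ne i}\partial_i^2P_l,\qquad-\partial_i\partial_j(P_i+P_j)=\sum_{l\notin\{i,j\}}\partial_i\partial_jP_l\quad(i<j).$$
Summing these identities gives
$$q_v=\sum_{l=0}^N\ \sum_{\substack{i\le j\\ i,j\ne l}}\partial_i\partial_jP_l . \tag{4}$$
In (4), $P_l$ is never differentiated with respect to $s_l$. We may therefore differentiate inside the expectation in (2), which is a finite sum.

**Step 3: a sum of squares.** Fix $l$ and a realization of the sets $Y_j$. For $j\ne l$, put
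$$a_j=x_j(Y_j)+s_jh_j(Y_j),\qquad w_j=\frac{k_jh_j(Y_j)}{a_j},\qquad\Pi=\prod_{j\ne l}a_j^{k_j}.$$
We evaluate at $s=(t,\dots,t)$ with $0<t<1$. If some $a_j=0$, then $x_j(Y_j)=y_j(Y_j)=0$, so $\Pi$ vanishes identically. In that case set all $w_j=0$. In every case,
$$\partial_j\Pi=\Pi w_j,\qquad\partial_j^2\Pi=\Big(1-\frac1{k_j}\Big)\Pi w_j^2,\qquad\partial_i\partial_j\Pi=\Pi w_iw_j\quad(i\ne j).$$
Substitute these into (4) and use $\sum_{i<j}w_iw_j=\frac12(\sum_jw_j)^2-\frac12\sum_jw_j^2$. This gives
$$q_v=\sum_{l=0}^N\mathbb E_l\left[\chi\Pi\left(\frac12\Big(\sum_{j\ne l}w_j\Big)^2+\sum_{j\ne l}\Big(\frac12-\frac1{k_j}\Big)w_j^2\right)\right]. \tag{5}$$
If every $k_j\ge2$, each term is nonnegative. By (3), $M(x,y)\ge0$.

**Step 4: adoption probabilities.** Suppose every $k_j\ge3$. Then (5) gives
$$\sum_l\sum_{j\ne l}\mathbb E_l[\chi\Pi w_j^2]\le6q_v .$$
Also $\sum_l\sum_{j\ne l}\mathbb E_l[\chi\Pi]\le N\sum_lP_l=N$. Using $\partial_jP_j=-\sum_{l\ne j}\partial_jP_l$ and then Cauchy–Schwarz,
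$$\sum_l\Big|\frac d{dt}P_l(t,\dots,t)\Big|\le2\sum_l\sum_{j\ne l}\mathbb E_l[\chi\Pi|w_j|]\le\sqrt{24Nq_v(t)}.$$
Integrate over $t$, average over $v$, and apply Jensen's inequality and (3). This proves the stated bound.

At a lottery equilibrium $x^*$, first-order optimality gives
$$\langle g(x^*),y-x^*\rangle\le0\quad\text{for all }y. \tag{6}$$
For two equilibria, adding their inequalities gives $M\le0$. Their adoption probabilities are therefore equal. ∎

## C Proof of Theorem 4.1

**(a)** By monotonicity, every profile $y$ satisfies
$$\langle g(y),y-\bar x\rangle=\frac1T\sum_t\langle g(y),y-x^{(t)}\rangle\le\frac1T\sum_t\langle g(x^{(t)}),y-x^{(t)}\rangle\le\delta. \tag{7}$$
Taking $y=\bar x$ shows that $\delta\ge0$.

Fix $i$, let $z$ be a best lottery against $\bar x_{-i}$, and put
$$\phi(s)=U_i(\bar x_i+s(z-\bar x_i),\bar x_{-i}),\qquad\Gamma=\phi(1)-\phi(0).$$
On $[0,1]$, the function $\phi$ is concave and maximized at $1$, so it is nondecreasing. Applying (7) to the profile that defines $\phi(s)$ gives $s\phi'(s)\le\delta$.

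Markov's polynomial inequality states that a polynomial of degree at most $k$, bounded in absolute value by $b$ on $[0,1]$, has derivative at most $2k^2b$ in absolute value there. Applied to $\phi-\phi(0)-\Gamma/2$, it gives $\phi'\le k^2\Gamma$. Hence
$$\Gamma\le\int_0^{1/(2k^2)}k^2\Gamma\,ds+\int_{1/(2k^2)}^1\frac\delta s\,ds=\frac\Gamma2+\delta\ln(2k^2).$$
Since $k\ge2$, we obtain $\Gamma\le6\delta\ln k$.

**(b)** Let $S^*$ attain $\mathrm{OPT}$. Adding seeds cannot reduce the total spread, so assume $|S_i^*|=k_i$. Let $y_i^*$ be uniform on $S_i^*$.

Fix a profile $x$, and let $R$ be the random set in (1) for player $i$. Put
$$m_{i,u}=\mathbb E\big[\mathbf 1\{u\in R\}(1-x_i(R))^{k_i-1}\big].$$
Differentiating (1) gives
$$\langle g_i(x),y_i^*-x_i\rangle=\sum_{u\in S_i^*}m_{i,u}-\mathbb E\big[k_ix_i(R)(1-x_i(R))^{k_i-1}\big].$$
The last expectation is the probability that exactly one draw lies in $R$, so it is at most $U_i(x)$.

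Next, draw $S$ from $x$. If the uniform node $v$ is inactive under $S$ and $(i,u)\prec_v\bot$, then $u\in R$ and no draw of player $i$ lies in $R$. This event therefore has probability at most $m_{i,u}$. By a union bound,
$$\sum_i\sum_{u\in S_i^*}m_{i,u}\ge\Pr(v\text{ is active under }S^*\text{ and inactive under }S)\ge\mathrm{OPT}-W(x).$$
Thus $\langle g(x),y^*-x\rangle\ge\mathrm{OPT}-2W(x)$. Averaging over $x=x^{(t)}$ proves (b).

**(c)** Let $x^*$ be a lottery equilibrium. By (6),
$$M(x^{(t)},x^*)\le\langle g(x^{(t)}),x^*-x^{(t)}\rangle .$$
The average of the right side is at most $\delta$. Now apply Theorem 3.3. ∎

## D Proof of Theorem 4.2

We analyze one player and write $k$ for its budget. Let $(\mathcal F_t)$ be a filtration such that the draws and reward of round $t$ are $\mathcal F_t$-measurable. Assume that, given $\mathcal F_{t-1}$, the draws are independent with law $x^{(t)}$. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and set
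$$g_u^{(t)}=\frac{\mathbb E_t[rc_u]}{x_u^{(t)}},\qquad\ell_u^{(t)}=k-g_u^{(t)}=\frac{\mathbb E_t[(1-r)c_u]}{x_u^{(t)}}\in[0,k].$$
The count $c_u$ is binomial, so $\mathbb E_tc_u^2=kx_u+k(k-1)x_u^2$. For every $\gamma\ge0$, it follows that
$$\mathbb E_t\sum_ux_u\hat\ell_u^2\le kn+k^2\le2kn. \tag{8}$$

**Lemma D.1.** *For $1\le k\le n$ and the parameters of Theorem 4.2,*
$$\mathbb E\max_y\sum_t\langle g^{(t)},y-x^{(t)}\rangle\le5\sqrt{knT\ln n}.$$

*Proof.* The maximum is attained at a point mass $e_u$. Omitting round indices, decompose
$$\langle g,e_u-x\rangle=\langle x,\ell-\hat\ell\rangle+\big(\langle x,\hat\ell\rangle-\hat\ell_u\big)+\big(\hat\ell_u-\ell_u\big).$$
We bound the three terms in turn.

The first has conditional expectation $\sum_ux_u\ell_u\eta/(x_u+\eta)\le\eta kn$.

For the second, the standard exponential-weights bound for nonnegative losses gives, simultaneously for all $u$,
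$$\sum_t\big(\langle x^{(t)},\hat\ell^{(t)}\rangle-\hat\ell_u^{(t)}\big)\le\frac{\ln n}\eta+\frac\eta2\sum_t\sum_{u'}x_{u'}^{(t)}(\hat\ell_{u'}^{(t)})^2 .$$
By (8), the right side has expectation at most $\ln n/\eta+\eta knT$.

For the third, put $b=1+\eta/x_u$. We have $\eta/(x_u+\eta)\le\ln b$. By convexity and Bernoulli's inequality,
$$e^{\eta\hat\ell_u}\le b^{(1-r)c_u}\le1+(1-r)(b^{c_u}-1)\le1+\frac{\eta(1-r)c_u}{x_u}+\Big(b^{c_u}-1-\frac{\eta c_u}{x_u}\Big).$$
The assumption $T\ge\ln n$ gives $\eta k\le1$. The last bracket therefore has conditional expectation $(1+\eta)^k-1-\eta k\le\eta^2k^2$. It follows that
$$\mathbb E_te^{\eta(\hat\ell_u-\ell_u)}\le e^{\eta^2k^2}.$$
Iterating over the rounds and using Jensen's inequality,
$$\mathbb E\max_u\sum_t(\hat\ell_u^{(t)}-\ell_u^{(t)})\le\frac1\eta\ln\big(ne^{\eta^2k^2T}\big)=\frac{\ln n}\eta+\eta k^2T .$$

The total is at most $2\ln n/\eta+3\eta knT=5\sqrt{knT\ln n}$. ∎

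For the regret bound, let $\mathcal F_{t-1}$ contain the past and the opponents' seeds in round $t$. This is allowed because moves are simultaneous. Then $g^{(t)}$ is the gradient of the player's lottery payoff against those seeds. By Lemma 3.2, this payoff is concave, and the uniform lottery on any feasible set earns an $\alpha_i$ fraction of that set's payoff. Lemma D.1 therefore bounds $\mathrm{Reg}_i(T)$.

When all players run the algorithm, let $\mathcal F_{t-1}$ contain only the past. Then $g^{(t)}=g_i(x^{(t)})$ for player $i$. Summing Lemma D.1 over the players bounds $\mathbb E\delta$, and Theorem 4.1(a) gives the last claim. ∎

## E Proof of Theorem 5.1

**A regularized equilibrium.** By Brouwer's theorem, there is a profile $z$ with $z_{i,u}\propto\exp(g_i(z)_u/\tau)$ for every $i$. The lottery $z_i$ maximizes $\langle g_i(z),y_i\rangle+\tau H(y_i)$, where $H\in[0,\ln n]$ is the entropy. By concavity of the payoffs,
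$$\mathrm{Gap}(z)\le\tau\ln n=\varepsilon/2. \tag{9}$$

**One update.** Fix player $i$ and a round. Let $x_i$ and $x_i'$ be its lotteries before and after the update. Put
$$\lambda=k_i\mathbf 1-g_i(z)\in[0,k]^V,\qquad d=\hat\ell-\lambda .$$
Since $\beta=\eta\tau$, we have $z_{i,u}^\beta\propto e^{-\eta\lambda_u}$. The update can therefore be written as $x_{i,u}'=x_{i,u}^{1-\beta}z_{i,u}^\beta e^{-\eta d_u}/Z$, where $Z$ normalizes. This gives
$$\mathrm{KL}(z_i\|x_i')=(1-\beta)\mathrm{KL}(z_i\|x_i)+\eta\langle z_i,d\rangle+\ln Z .$$

Our parameters satisfy $\beta\le1/2$ and $\eta k\le1/2$, so $\eta d_u/(1-\beta)\ge-1$. Apply Hölder's inequality, and then $e^{-a}\le1-a+a^2$ for $a\ge-1$:
$$\ln Z\le(1-\beta)\ln\sum_ux_{i,u}e^{-\eta d_u/(1-\beta)}\le-\eta\langle x_i,d\rangle+2\eta^2\sum_ux_{i,u}d_u^2 .$$
Because $d_u^2\le\hat\ell_u^2+k^2$, inequality (8) bounds the conditional expectation of the last sum by $3kn$. Because $\gamma=0$, we have $\mathbb E_td=g_i(z)-g_i(x^{(t)})$.

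**Summing over the players.** Let $D_t=\sum_i\mathrm{KL}(z_i\|x_i^{(t)})$. The bounds above give
$$\mathbb E_tD_{t+1}\le(1-\beta)D_t-\eta M(x^{(t)},z)+6\eta^2Nkn .$$
By Theorem 3.3, the middle term can be dropped. Since $D_1\le N\ln n$,
$$\mathbb ED_t\le e^{-\beta(t-1)}N\ln n+\frac{6\eta Nkn}\tau .$$
For the stated $\eta$ and $t$, each term is at most $\varepsilon^2/(16k)$.

**From entropy to the gap.** The relative entropy between the laws of all draws under $z$ and under $x^{(t)}$ is at most $kD_t$. By Pinsker's inequality, each payoff differs between these profiles by at most $\sqrt{kD_t/2}$. The same holds for the payoff of any fixed deviation. With (9) and Jensen's inequality,
$$\mathbb E\,\mathrm{Gap}(x^{(t)})\le\frac\varepsilon2+\sqrt{2k\,\mathbb ED_t}\le\varepsilon. \qquad\blacksquare$$

## F Proof of Theorem 6.1

Simulate the learners of Theorem 4.2, with $T$ large enough that $\mathbb E\,\mathrm{Gap}(\bar x)\le\xi\varepsilon$. Then $\mathrm{Gap}(\bar x)\le\varepsilon$ with probability at least $1-\xi$. Lemma 3.2 gives the first statement.

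Now suppose $\sum_ik_i\le n$. The opponents of any player always leave at least two nodes unseeded. Some fixed node is therefore left unseeded with probability at least $2/n$. Seeding it shows that the best-response value is at least $2/n^2$.

Moreover,
$$(1-1/k_i)^{k_i}\le e^{-1-1/(2k_i)}\le e^{-1}\Big(1-\frac1{4k_i}\Big),$$
so $\alpha_i\ge1-1/e+1/(11n)$. For $\varepsilon=1/(6n^3)$, this surplus times the best-response value is at least $\varepsilon$. It absorbs the additive error. ∎

## G Proof of Theorem 6.2

### G.1 Factors above $1-1/e$

Feige (1998) proved that, for every $c>0$, it is NP-hard to distinguish the following cases for a set system and an integer $k$:

- some $k$ sets cover the universe;
- every $k$ sets cover at most a $1-1/e+c$ fraction of it.

We may assume $k\ge2$. Create one node for each of the $s$ sets and $L$ copies of each element. Join each set to all copies of its elements by edges of probability one. Give the players budgets $k$ and $2$. Choose $L$, polynomial in the input, so that $(s+k+2)/n\le c$.

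Let $\mathrm{cov}(S_1)$ be the fraction of the universe covered by the set nodes in $S_1$. Player 1 wins all ties, so player 2 can take a covered element node only by seeding it. Thus $|f_1(S_1,S_2)-\mathrm{cov}(S_1)|\le c$ for all feasible $S_1,S_2$.

In the first case, a $(1-1/e+6c,c)$-Nash equilibrium satisfies
$$\mathbb E\,\mathrm{cov}(S_1)\ge(1-1/e+6c)(1-c)-2c\ge1-1/e+3c .$$
A sampled $S_1$ then covers more than $1-1/e+c$ with probability at least $2c$. In the second case this never happens. An algorithm for the equilibrium would therefore give $\mathrm{NP}=\mathrm{RP}$. ∎

### G.2 Factor one

Chen et al. (2009) proved that computing an additive $d^{-6}$-approximate Nash equilibrium of a $d\times d$ bimatrix game $(A,B)$ with entries in $[0,1]$ is PPAD-hard. We embed such a game. Edges have probability one unless stated otherwise.

**The core.** Create row nodes $r_1,\dots,r_d$ and column nodes $c_1,\dots,c_d$. For each pair $(a,b)$, add ten new nodes:

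- nodes $w,y,z$, with edges $r_a\to w\to y$ and $c_b\to y$, and an edge $y\to z$ of probability $1-A_{ab}$;
- nodes $w',y',z'$, with edges $c_b\to w'\to y'$ and $r_a\to y'$, and an edge $y'\to z'$ of probability $1-B_{ab}$;
- two leaves of $r_a$ and two leaves of $c_b$, in each case reached with probabilities $A_{ab}$ and $B_{ab}$.

Seeded alone, any row or column node activates $1+5d$ core nodes in expectation. Suppose the players seed $r_a$ and $c_b$. Then player 1 loses exactly the nodes $y,z$ of the pair $(a,b)$, and player 2 loses exactly its nodes $y',z'$. Their core spreads are
$$5d-1+A_{ab}\qquad\text{and}\qquad5d-1+B_{ab}. \tag{10}$$

**Enforcing the roles.** Assign $k$ *blocks* to each player. The blocks of player 1 are the set of row nodes and $k-1$ new singletons. Those of player 2 are the set of column nodes and $k-1$ other new singletons.

Let $C$ be the number of nodes so far, and put $H=2(C+2k)$. Give each block of player 1 its own $2H$ new leaves, and each block of player 2 its own $H$ new leaves. Every node of a block points to all leaves of that block. Then $n=C+3kH\le4kH$.

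Call a seed set *proper* if it contains one node from each of its player's blocks. Say that player 1 controls the blocks that it seeds, and that player 2 controls the blocks that it alone seeds. A player's spread, minus the number of leaves of the blocks it controls, lies in $[-k,C+k]$.

If player 1 replaces an improper set by a proper one, its controlled leaves increase by at least $H$. Its spread increases by at least $H/2$, so its payoff increases by at least $1/(8k)$, whatever player 2 does. The same holds for player 2 whenever player 1 is proper.

**Recovering the equilibrium.** Take a $(1,\varepsilon)$-Nash equilibrium with $\varepsilon=d^{-6}/(256k^2n)$. Let $\delta_i$ be the probability that player $i$ is improper. Then $\delta_1\le8k\varepsilon\le1/(32k)$. Replacing an improper set of player 2 gains at least
$$\frac{1-\delta_1}{8k}-\delta_1\ge\frac1{16k},$$
so $\delta_2\le16k\varepsilon$.

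Condition both strategies on being proper. Each payoff, including that of any fixed deviation, changes by at most $\delta_1+\delta_2\le24k\varepsilon$. We obtain a $49k\varepsilon$-approximate equilibrium of the game restricted to proper sets. By (10), the payoffs of that game are $A_{ab}/n$ and $B_{ab}/n$ plus constants. The error in the bimatrix game is therefore at most $49kn\varepsilon\le d^{-6}$. ∎

## H Proof of Theorem 7.1

The game is symmetric. For a lottery $x$, write $\tilde g(x)=g_1(x,\dots,x)$. We first show that
$$\langle\tilde g(x)-\tilde g(y),y-x\rangle\ge0. \tag{11}$$

Identities (2)–(4) hold for all budgets. Apply them to the symmetric profiles given by $x$ and $y$, with $h=y-x$. Since every budget is one, the terms of (4) with $i=j$ vanish. Each remaining term equals
$$\mathbb E_l\Big[\chi\,h(Y_i)\,h(Y_j)\prod_{j'\notin\{i,j,l\}}a_{j'}\Big].$$

Condition on the live graph, the in-edge orders, and, if $l\ge1$, the draw and labels of player $l$. This determines $\chi$. When $\chi=1$, the construction in Appendix A makes the sets $Y_j$, $j\ne l$, independent and identically distributed, because each is the same function of player $j$'s own labels. The conditional expectation is then the square of the conditional mean of $h(Y_i)$, times a nonnegative number. Hence $q_v\ge0$, and (11) follows from (3).

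Simulate CIG-EW for player 1 with the parameters of Theorem 4.2. In each round, let all other players draw independently from its current lottery. Put
$$\delta=\frac1T\max_y\sum_t\langle\tilde g(x^{(t)}),y-x^{(t)}\rangle .$$
Lemma D.1 gives $\mathbb E\delta\le5\sqrt{n\ln n/T}$. As in (7), inequality (11) gives $\langle\tilde g(y),y-\bar x\rangle\le\delta$ for every lottery $y$.

Take $y=\bar x+s(e_u-\bar x)$ with $s\in(0,1]$. Coupling the opponents' draws gives $\|\tilde g(y)-\tilde g(\bar x)\|_\infty\le Ns$. Therefore
$$\mathrm{Gap}(\bar x,\dots,\bar x)=\max_u\langle\tilde g(\bar x),e_u-\bar x\rangle\le\frac\delta s+2Ns .$$
Choose $s=\xi\varepsilon/(4N)$, and choose a polynomial $T$ for which $\mathbb E\delta\le s\xi\varepsilon/2$. The expected gap is at most $\xi\varepsilon$, so the gap is at most $\varepsilon$ with probability at least $1-\xi$. Since $\alpha_i=1$, Lemma 3.2 completes the proof. ∎
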